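\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ex}[1]{\left<#1\right>}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}

\title{Positive path integrals of every order for analytic potentials,\\
without the curse of system size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path integral discretizations beyond fourth order have so far required high
derivatives of the potential or weights that can become negative. Here we
construct, for every $p$, a positive ring polymer that uses only
$\mathcal O(p^{10})$ evaluations of the potential and the force per bead, and
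needs no re-weighting. For confining potentials that are analytic in a complex
strip, with a bounded force on each coordinate, we prove that the error in the
free energy per degree of freedom is of order $p$ in the time step, uniformly in
the size of the system and the inverse temperature $\beta$. An accuracy
$\varepsilon$ therefore costs $\mathcal O((1+\beta)\log^{12}(1/\varepsilon))$
evaluations per configuration in reduced units, however large the system. A
variant for unbounded forces reproduces the whole quantum distribution at a cost
polylogarithmic in the size and the accuracy, provided that the same conditions
hold near thermally typical configurations. We apply this to crystals with
analytic, bounded force constants. The main tool is a positive and
size-extensive representation of the reciprocal of a partition function. The
results concern distinguishable particles, they do not bound mixing times, and
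the constants are far from practical.
\end{abstract}

\section{Introduction}

The quantum statistics of atomic nuclei can be simulated because it can be
turned into a problem of classical sampling. Consider $f$ distinguishable
degrees of freedom with Hamiltonian $H=-\frac12\nabla^2+V$, in mass-scaled
coordinates and with $\hbar=1$. Cutting the inverse temperature $\beta$ into $P$
steps of length $\tau=\beta/P$ gives
\begin{equation}\label{eq:ring}
 Z=\mathrm{Tr}\,e^{-\beta H}
 =\int\prod_{j=1}^P g_\tau(q_{j+1}-q_j)\,e^{-U(q_j,q_{j+1})}\,\dd q_j,
 \qquad q_{P+1}=q_1 .
\end{equation}
Here $g_\tau$ is the Gaussian density of variance $\tau$, and $e^{-U(x,y)}$ is
the average of $\exp(-\int_0^\tau V\dd t)$ over Brownian bridges from $x$ to $y$
\cite{cepe,simon}. The exact action $U$ is unknown, and the choice of an
approximation to it determines the cost of a simulation.

The Trotter approximation has an error of order $\tau^2$. The factorizations of
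Takahashi and Imada \cite{ti} and of Suzuki and Chin \cite{suzuki,chin97} reach
$\tau^4$ by adding the square of the force to the potential, which brings the
Hessian into the equations of motion. The Hessian can be avoided by treating the
added term as a statistical weight \cite{jang}. However, Ceriotti, Brain, Riordan
and Manolopoulos \cite{cbrm} showed that the variance of the re-weighted average
then grows exponentially with $f$, and called this the curse of system size.
Their analysis raises a general question. How accurate can a path integral be if
it must be sampled directly, must use nothing beyond energies and forces, and
must work equally well at every size?

At fourth order, Kapil, Behler and Ceriotti \cite{kbc} met these requirements
with finite differences of forces. Higher orders have been more resistant. Chin
\cite{chin05} showed that a positive sixth order factorization needs a
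commutator that mixes positions and momenta. Fourth order actions can be tuned to
behave as if they were of sixth order \cite{sakkos}, and coloured noise can
accelerate convergence considerably \cite{pigle}, but neither comes with a higher
order for general potentials. Effective actions of every order are known
\cite{makri,balaz}, and involve derivative tensors of increasing rank. Predescu
\cite{pred} constructed derivative-free actions of orders three and four. The
closest work to ours is that of Zillich, Mayrhofer and Chin \cite{zmc}, who reach
any order by taking linear combinations of Trotter propagators. These
combinations can be negative, and they do not factorize over independent
subsystems. A recent account of the field is given in Ref.~\cite{review}.

We shall show that for analytic potentials there is no limit to the order. Call
$S$ a \emph{force-only action with $m$ stages} if it has the form
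\begin{equation}\label{eq:form}
 \begin{split}
 S(x,y,\omega)&=\tau\sum_{a=1}^m w_aV(Q_a),\\
 Q_a&=(1-\alpha_a)x+\alpha_ay+\sqrt\tau\sum_{b=1}^mB_{ab}\,\omega_b
       +\tau^2\sum_{b<a}A_{ab}\nabla V(Q_b),
 \end{split}
\end{equation}
where the $\omega_b\in\R^f$ are independent standard Gaussian vectors, and the
real numbers $w_a,\alpha_a,A_{ab},B_{ab}$ do not depend on $V$, $f$ or $\tau$.
Predescu's actions have $A=0$, and we make no claim about that smaller class.
Giving each link its own auxiliary variables yields the positive density
\begin{equation}\label{eq:ext}
 \prod_{j=1}^P g_\tau(q_{j+1}-q_j)\,
 \exp\Big(-\tfrac12|\omega^{(j)}|^2-S(q_j,q_{j+1},\omega^{(j)})\Big).
\end{equation}
Its marginal on the beads is the integrand of Eq.~\eqref{eq:ring} with $U$
replaced by $\tilde U=-\log\E\,e^{-S}$. Since $S$ is additive over
non-interacting subsystems, so is $\tilde U$.

Our idea is to extrapolate the \emph{logarithm} of the propagator. This preserves
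positivity and extensivity, but it calls for negative and fractional powers of
partition functions. Section~\ref{sec:powers} explains how to write these as
positive integrals at a cost independent of $f$. The construction can be viewed
as a non-Gaussian counterpart of the multiboson and rational representations of
determinants in lattice field theory \cite{luscher,clark}. In
Section~\ref{sec:pi} we use it to obtain force-only actions of every order for
analytic potentials with bounded forces. The number of stages is polynomial in
the order, so the cost $\varepsilon^{-1/k}$ of a method of fixed order $k$ is
replaced by a power of $\log(1/\varepsilon)$. We then extend the construction to
unbounded forces. No assumption is made about convexity, the range of the
interactions or the absence of phase transitions.

\section{Reciprocals and powers of partition functions}\label{sec:powers}

We call a real potential $V$ on $\R^f$ \emph{regular at scale $\ell$} if it
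extends holomorphically to the strip $\nm{\im z}_\infty<\ell$ and satisfies
$\nm{\nabla V}_\infty\le\ell^{-3}$ there. Any bound on the force in any strip
takes this form once $\ell$ is made small enough. The bound applies to each
component of the force separately, so $\ell$ need not shrink as the system grows.
For instance, $\sum_i\log\cosh q_i+\sum_{i\sim j}\cos(q_i-q_j)$ on a lattice is
regular at a scale that depends only on the coordination number. The rescaling
\begin{equation}\label{eq:scale}
 q\to q/\ell,\qquad V\to\ell^2V,\qquad(\beta,\tau)\to(\beta,\tau)/\ell^2
\end{equation}
preserves the form of Eqs.~\eqref{eq:ring}--\eqref{eq:ext}, and we use it to set
$\ell=1$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from
line to line. We fix an integer $p\ge1$, assume that $\tau\le c/p^2$, and write
\begin{equation}\label{eq:par}
 d=4p,\qquad\delta=\tau^{1/4},\qquad\text{so that}\quad(10\delta)^d=(10^4\tau)^p .
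\end{equation}
We take $c$ small enough that $6d^2\tau\le1$ and $\delta\le1/20$.

Divide one link into $n$ slices with midpoints $t_l=(l-\frac12)/n$. For an array
$X=(X_1,\dots,X_n)$ of configurations, put $W(X)=(\tau/n)\sum_lV(X_l)$. Let $\eta$
be the centred Gaussian array whose $f$ coordinates are independent, each with
covariance $\tau R$, where $R_{ll'}=\min(t_l,t_{l'})-t_lt_{l'}$. For
$0\le s\le1$ define
\begin{equation}\label{eq:u}
 z(s)_l=\tfrac12(x+y)+s(t_l-\tfrac12)(y-x),\qquad
 u_n(s)=-\log\E\,e^{-sW(z(s)+s\eta)} .
\end{equation}
Thus $u_n(s)$ is the free energy of a short Trotter path whose extent and
coupling have both been scaled by $s$. By dominated convergence,
$u_n(1)\to U(x,y)$ as $n\to\infty$. Writing $\eta=\sqrt\tau R^{1/2}\omega$ shows
that
\[
 S^+_{n,s}=sW(z(s)+s\eta)
\]
is a force-only action with $n$ stages and free energy $u_n(s)$.

We need two facts about these free energies, both proved in
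Appendix~\ref{app:uniform}. The first is an expansion whose remainder is
extensive.

\begin{proposition}\label{prop:expand}
Let $V$ be regular at unit scale and $\nm{y-x}_\infty\le\delta$. There are
polynomials $a_j$ of degree at most $j$, depending on $V,\tau,x,y$, such that for
all $n\ge1$ and $0\le s\le1$,
\[
 \Big|u_n(s)-\sum_{j=1}^da_j(1/n)\,s^j\Big|\le f\tau(10^4\tau)^p .
\]
\end{proposition}

The second is that the sign of $u_n(s)$ can be reversed.

\begin{proposition}\label{prop:recip}
For every $n\ge1$ and $0<s\le1$ there is a force-only action $S^-_{n,s}$ with at
most $Cnp^4$ stages such that, for all $V$ regular at unit scale and all $x,y$,
\begin{equation}\label{eq:recip}
 \big|\log\E\,e^{-S^-_{n,s}}-u_n(s)\big|\le f\tau(Cp^2\tau)^p .
\end{equation}
Both $S^+_{n,s}$ and $S^-_{n,s}$ satisfy $|\partial S/\partial y_i|\le2\tau$.
Their second derivatives in any real direction $v=(v_x,v_y,v_\omega)$ satisfy
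\begin{equation}\label{eq:curv1}
 |D^2S[v,v]|\le20\tau(|v_x|^2+|v_y|^2)+5\tau^2|v_\omega|^2 .
\end{equation}
\end{proposition}

Behind this is the harmonic mean identity \cite{newton}: the reciprocal of
$\E\,e^{-sW}$ is the average of $e^{+sW}$ over the distribution tilted by
$e^{-sW}$. As an estimator, that average suffers from exactly the inefficiency
analysed in Ref.~\cite{cbrm}. We never estimate it. Instead we write a tilted
sample as an explicit function of Gaussian variables, and put $e^{+sW}$ into the
density \eqref{eq:ext}, where those variables are sampled together with the
beads. Auxiliary samples are used to cancel normalizing constants in a related way
in Ref.~\cite{moller}.

The free energies of independent replicas add, so we can now realize any sum of
the $u_n(s)$ with coefficients $\pm1$. The next lemma shows that such sums are
enough to extrapolate to $n=\infty$.

\begin{lemma}\label{lem:nodes}
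There are $J\le Cd^2$ triples $(\theta_r,n_r,s_r)$, with $\theta_r=\pm1$, integers
$1\le n_r\le16d^4$ and $0<s_r\le1$, such that
\[
 \sum_{r=1}^J\theta_r\,a(1/n_r)\,s_r^{\,j}=a(0)
\]
for all $1\le j\le d$ and all polynomials $a$ of degree at most $d$.
\end{lemma}

\begin{proof}
We first find extrapolation weights of bounded size, as in the well-conditioned
formulas of Ref.~\cite{lkw}. Let $n_0=4d^2$. Every point of $I=[0,1/n_0]$ lies
within $n_0^{-2}$ of a node $1/n$ with $n_0\le n\le n_0^2$. Markov's inequality
$\sup_I|a'|\le2d^2n_0\sup_I|a|$ then gives $\sup_I|a|\le2\max_n|a(1/n)|$. By
duality, the functional $a\mapsto a(0)$ lies in the convex hull of the
functionals $a\mapsto\pm2a(1/n)$, and by Carath\'eodory's theorem $d+2$ of them
suffice. Splitting each term into two halves, we obtain
$a(0)=\sum_k\pm c_k\,a(1/n_k)$, with at most $2d+4$ terms and $0\le c_k\le1$.

Next we replace each $c_k$ by signs, using a classical argument from the Markov
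moment problem \cite{krein}. The vectors $(\int_0^1s^ig(s)\dd s)_{i=0}^d$ with
$0\le g\le1$ form a compact convex set. Among those whose first $d$ entries agree
with those of $g\equiv c_k$, choose one with the largest last entry. This is a
boundary point, so its $g$ maximizes $\int bg$ for some non-zero polynomial $b$
of degree at most $d$. Hence $g$ is almost everywhere the indicator of $\{b>0\}$,
which is a union of at most $d+1$ intervals with ends $s_i<s_i'$. For
$1\le j\le d$,
\[
 \sum_i\big((s_i')^j-s_i^{\,j}\big)=\int_0^1js^{j-1}g(s)\,\dd s=c_k .
\]
Substitute this for $c_k$ and discard any end point equal to zero.
\end{proof}

\section{Path integration of arbitrary order}\label{sec:pi}

\subsection{A force-only action}

Our action is the sum of the replicas selected by Lemma~\ref{lem:nodes}, each
with its own Gaussian variables:
\begin{equation}\label{eq:action}
 S=\sum_{r=1}^JS^{\theta_r}_{n_r,s_r}.
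\end{equation}
Its coefficients depend on $p$ alone.

\begin{theorem}\label{thm:link}
For every $p\ge1$, Eq.~\eqref{eq:action} is a force-only action with at most
$Cp^{10}$ stages. For every $f$, every $V$ regular at unit scale, every
$\tau\le c/p^2$ and all $x,y\in\R^f$,
\begin{equation}\label{eq:link}
 |\tilde U(x,y)-U(x,y)|\le f\tau(Cp^2\tau)^p
   +\sum_{i=1}^f\big(|y_i-x_i|-\tau^{1/4}\big)_+ .
\end{equation}
Moreover, at every point and in every real direction,
\begin{equation}\label{eq:curv}
 |D^2S[v,v]|\le Cp^2\tau(|v_x|^2+|v_y|^2)+5\tau^2|v_\omega|^2 .
\end{equation}
\end{theorem}

\begin{proof}
There are at most $Cp^2$ replicas, each with at most $Cp^8$ stages. By
independence and Proposition~\ref{prop:recip}, $\tilde U$ differs from
$\sum_r\theta_ru_{n_r}(s_r)$ by at most $Jf\tau(Cp^2\tau)^p$. Suppose that
$\nm{y-x}_\infty\le\delta$. By Proposition~\ref{prop:expand} and
Lemma~\ref{lem:nodes}, this sum differs from $\sum_ja_j(0)$ by at most
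$Jf\tau(10^4\tau)^p$. Setting $s=1$ and letting $n\to\infty$ in
Proposition~\ref{prop:expand} shows that $U$ differs from $\sum_ja_j(0)$ by at
most $f\tau(10^4\tau)^p$. As $J\le C^p$, this proves Eq.~\eqref{eq:link} in this
case.

For general $y$, clip each $y_i$ to $[x_i-\delta,x_i+\delta]$ and use
$|\partial(\tilde U-U)/\partial y_i|\le(2J+1)\tau\le1$. Finally,
Eq.~\eqref{eq:curv} is the sum of the bounds \eqref{eq:curv1}, since different
replicas involve different components of $\omega$.
\end{proof}

Eq.~\eqref{eq:curv} shows that the accuracy has not been bought with stiffness.
For fixed beads, the auxiliary variables are oscillators whose force constant
matrix has its spectrum in $[1-5\tau^2,1+5\tau^2]$, whatever the value of $f$.
The curvature added to the beads is small compared with the spring constant
$1/\tau$.

Nor is a Hessian needed to sample the density \eqref{eq:ext}. Differentiating
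Eq.~\eqref{eq:form} in reverse order expresses $\nabla S$ through one directional
derivative of the force per stage, and each of these can be replaced by a finite
difference as in Ref.~\cite{kbc}. A leapfrog trajectory is reversible and
preserves volume for any position-dependent force. A Metropolis test \cite{hmc},
which requires only $S$ itself, therefore removes the finite difference error.

\subsection{The dependence on system size}

To pass from one link to the whole ring we must control the last term in
Eq.~\eqref{eq:link}. Call $V:\R^f\to(-\infty,\infty]$ \emph{confining} if it is
continuous and bounded below, with $0<\int e^{-\beta V}<\infty$. For such a
potential, let $\ex{\cdot}$ and $\mathbb P$ refer to the exact distribution of
closed paths $q(t)$, that is, to the Brownian loop measure weighted by
$Z^{-1}\exp(-\int_0^\beta V\dd t)$. We use the following form of Gaussian
domination \cite{fss}, whose proof is recalled in Appendix~\ref{app:dom}.

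\begin{lemma}\label{lem:dom}
Let $V$ be confining, and let $k:[0,\beta]\to\R^f$ be a step function with jumps
at rational multiples of $\beta$. Then
\begin{equation}\label{eq:dom}
 \Big<\exp\int_0^\beta k\cdot\dd q\Big>\le\exp\Big(\frac12\int_0^\beta|k|^2\dd t\Big).
\end{equation}
If $0<t\le\beta$ is a rational multiple of $\beta$, then for all $a>0$,
\begin{equation}\label{eq:sup}
 \mathbb P\Big(\sup_{0\le t'\le t}\nm{q(t')-q(0)}_\infty>a\Big)\le Cfe^{-ca^2/t}.
\end{equation}
\end{lemma}

Let $\pi$ be the exact probability density of the beads in Eq.~\eqref{eq:ring}.
Let $\tilde\pi$ and $\tilde Z$ be the density and partition function obtained with
$\tilde U$ in place of $U$.

\begin{theorem}\label{thm:ring}
Let $V$ be confining and regular at unit scale, let $\tau=\beta/P\le c/p^2$, and
put $\mathcal E=f\beta(Cp^2\tau)^p$. Then
\begin{equation}\label{eq:main}
 \Big|\log\frac{\tilde Z}{Z}\Big|\le\mathcal E,\qquad
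 \int\frac{\pi^2}{\tilde\pi}\le e^{\mathcal E},\qquad
 \int\frac{\tilde\pi^2}{\pi}\le e^{\mathcal E}.
\end{equation}
Consequently, for $0<\varepsilon<1/2$:
\begin{enumerate}
\item[(i)] the free energy per degree of freedom is reproduced to within
$\varepsilon$ by a ring with at most $C(1+\beta)\log^{12}(1/\varepsilon)$ stages in
total, for every $f$;
\item[(ii)] $\tilde\pi$ is within $\varepsilon$ of $\pi$ in total variation for a
ring with at most $C(1+\beta)L^{12}$ stages in total, where
\begin{equation}\label{eq:L}
 L=\log\big(f(2+\beta)/\varepsilon\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=\sum_j(\tilde U-U)(q_j,q_{j+1})$. With $k=\delta/\tau\ge2$ we have
\[
 e^{2(|u|-\delta)_+}\le1+e^{-k\delta}\big(e^{ku}+e^{-ku}\big).
\]
Apply this to each of the $Pf$ increments $u=q_{j+1,i}-q_{j,i}$, expand the
product, and bound each term by Eq.~\eqref{eq:dom}. Each non-constant factor
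contributes $e^{-k\delta+\tau k^2/2}=e^{-1/(2\sqrt\tau)}$. Theorem~\ref{thm:link}
therefore gives
\[
 \log\big<e^{2|h|}\big>\le2f\beta(Cp^2\tau)^p+2Pf\,e^{-1/(2\sqrt\tau)} .
\]
Since $e^{-1/(2\sqrt\tau)}\le(2p+2)!\,(4\tau)^{p+1}$, the right-hand side is at
most $\mathcal E/2$ once the constant in $\mathcal E$ is large enough. By Jensen's
inequality, both $\ex{e^{h}}$ and $\ex{e^{-h}}$ then lie between
$e^{-\mathcal E/4}$ and $e^{\mathcal E/4}$. Eq.~\eqref{eq:main} follows from
\[
 \frac{\tilde Z}{Z}=\big<e^{-h}\big>,\qquad
 \int\frac{\pi^2}{\tilde\pi}=\big<e^{-h}\big>\big<e^{h}\big>,\qquad
 \int\frac{\tilde\pi^2}{\pi}=\frac{\ex{e^{-2h}}}{\ex{e^{-h}}^2}.
\]
Now take $P=\lceil C_1\beta p^2\rceil$, with $C_1$ so large that $\tau\le c/p^2$
and $\mathcal E\le f\beta e^{-p}$. The ring has at most $C(1+\beta)p^{12}$ stages,
and $p=\lceil\log(1/\varepsilon)\rceil$ gives (i). The relative entropy of $\pi$
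with respect to $\tilde\pi$ is at most $\log\int\pi^2/\tilde\pi\le\mathcal E$. By
Pinsker's inequality their total variation distance is at most
$\sqrt{\mathcal E}$, and $p=\lceil2L\rceil$ gives (ii).
\end{proof}

The quantity $\int\pi^2/\tilde\pi$ is the second moment of the weight that would
convert our samples into exact ones. It is the quantity that appears as
$e^{\sigma^2(h)}$ in the Gaussian analysis of Ref.~\cite{cbrm}. Our bound on its
logarithm is still extensive. However, it can be made small at a cost that grows
only as a power of $\log f$, and the weight can then simply be omitted.

\subsection{Unbounded and singular forces}

Molecular potentials have stiff bonds and repulsive cores, so their forces are not
bounded everywhere. It is enough that they be well behaved near the configurations
that actually occur. Let $\rho$ be the exact quantum distribution of positions,
which is the law of $q(0)$. Let $\Omega\subset\R^f$ be a measurable set with the
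following property:
\begin{equation}\label{eq:local}
 \begin{gathered}
 \text{for every $x\in\Omega$, $V$ extends holomorphically to }\nm{z-x}_\infty<1,\\
 \text{and }\nm{\nabla V}_\infty\le1\text{ there.}
 \end{gathered}
\end{equation}
As before, other length scales are reduced to this one by Eq.~\eqref{eq:scale}.

Let $\varphi$ be the convolution of $u\mapsto\max(-\frac12,\min(u,\frac12))$ with a
Gaussian of variance $1/p$. For $x\in\Omega$ define
\[
 V_x(q)=V\big(x+\varphi(q-x)\big),
\]
where $\varphi$ acts on each coordinate. One evaluation of $V_x$ or $\nabla V_x$
costs one evaluation of $V$ or $\nabla V$. The \emph{localized ring} with cut-off
$a$ is the density \eqref{eq:ext} in which link $j$ uses the action
\eqref{eq:action} for the potential $V_{q_j}$, restricted to configurations with
$q_j\in\Omega$ and $\nm{q_{j+1}-q_j}_\infty\le a$ for all $j$.

\begin{theorem}\label{thm:local}
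Let $V$ be confining, let $\Omega$ satisfy \eqref{eq:local}, and let
$0<\varepsilon<1/2$. There are $p$, $a$ and $P\le C(1+\beta)L^3$, depending only on
$f$, $\beta$ and $\varepsilon$, for which the localized ring has at most
$C(1+\beta)L^{13}$ stages. Its beads are within $\varepsilon+P\rho(\Omega^c)$ of
$\pi$ in total variation, whenever this number is less than one.
\end{theorem}

\begin{proof}
Put $p=\lceil C_2L\rceil\ge64$, $\ell=p^{-1/2}$ and $P=\lceil C_1\beta p^3\rceil$,
with $C_1\ge1$ as in the preceding proof. Let $\tau'=\tau/\ell^2$ and
$a=\ell\,\tau'^{1/4}$. Then $\tau'\le1/(C_1p^2)$, $a\le1/8$ and $a^2/\tau\ge p$.
Every error below is $\mathcal O(fe^{-cp})$ per link, and we choose $C_2$ so large
that $Pfe^{-cp}$ is a sufficiently small multiple of $\varepsilon$.

An imaginary shift of less than $\ell$ multiplies the modulus of the Gaussian
kernel by at most $\sqrt e$. Hence $|\varphi|\le\sqrt e/2<1$ and
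$|\varphi'|\le\sqrt e\le\ell^{-3}$ on the strip $|\im u|<\ell$, and $V_x$ is regular
at scale $\ell$. Let $U_x$ and $\tilde U_x$ be its exact and approximate actions.
For $x\in\Omega$ and $\nm{y-x}_\infty\le a$, Theorem~\ref{thm:link} at scale $\ell$
gives $|\tilde U_x(x,y)-U_x(x,y)|\le fe^{-p}$.

Let $\mathcal B$ be the event that the bridge from $x$ to $y$ stays within $1/4$ of
$x$ in every coordinate. Changing the path of one coordinate changes
$\int_0^\tau V_x\dd t$ by at most $\tau$, because $|\varphi|\le\frac12$ on the real
axis. When the bridge is weighted by $\exp(-\int V_x\dd t)$, each coordinate
therefore has density at most $e^\tau$ relative to a free bridge. A free bridge
strays by $1/8$ from its mean with probability at most $2e^{-1/(32\tau)}$, so
$\mathcal B$ fails with weighted probability at most $Cfe^{-cp}$. For real
$|u|\le1/4$, a Gaussian tail bound gives $|\varphi(u)-u|\le Ce^{-cp}$, and so
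$|V_x-V|\le Cfe^{-cp}$ along any path in $\mathcal B$. Together these estimates give
\[
 e^{-\tilde U_x(x,y)}
 =e^{\mathcal O(fe^{-cp})}\;\E\Big[1_{\mathcal B}\,e^{-\int_0^\tau V\dd t}\Big].
\]
Multiply this over the links. Up to a factor $\exp\mathcal O(Pfe^{-cp})$, the beads
of the localized ring have the exact distribution conditioned on the following
event: all beads lie in $\Omega$, all increments are at most $a$, and $\mathcal B$
holds on every link. By Eq.~\eqref{eq:sup} and invariance under shifts of imaginary
time, this event fails with probability at most
$P\rho(\Omega^c)+CPfe^{-ca^2/\tau}$. Conditioning changes a distribution by at most
this probability in total variation, which proves the theorem.
\end{proof}

\subsection{An example: anharmonic crystals}

The critical system size in Ref.~\cite{cbrm} was estimated from a harmonic model.
We now apply Theorem~\ref{thm:local} to that model, and to anharmonic crystals
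whose force constants remain bounded.

\begin{corollary}\label{cor:crystal}
Let $\beta\ge1$ and $0<\varepsilon<1/2$. Let $V$ be confining and holomorphic in
the strip $\nm{\im z}_\infty<1$, with $\sum_j|\partial_i\partial_jV|\le1$ there for
every $i$. Then there is a localized ring with at most $C\beta L^{14}$ stages whose
beads are within $\varepsilon$ of their exact distribution in total variation.
\end{corollary}

\begin{proof}
Let $t_1=\beta/\lceil\beta\rceil\in[\frac12,1]$, and let $\chi$ be the symmetric
tent function of height one supported on $[0,t_1]$. Put
$Y=\int\dot\chi\,\dd q_i+\int\chi\,\partial_iV(q)\,\dd t$. Shifting the $i$th
coordinate of the path by $\lambda\chi$, with $\lambda$ real, the Cameron--Martin
formula gives
\[
 1=\Big<\exp\Big(-\lambda\!\int\!\dot\chi\,\dd q_i-\frac{\lambda^2}2\!\int\!\dot\chi^2\dd t
   -\!\int\![V(q+\lambda\chi e_i)-V(q)]\dd t\Big)\Big>
 \ge\big<e^{-\lambda Y}\big>\,e^{-C\lambda^2}.
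\]
Thus $\mathbb P(|Y|>u)\le2e^{-cu^2}$. The bound on the force constants also gives
\[
 |\partial_iV(q(0))|\le C|Y|+C\sup_{t\le t_1}\nm{q(t)-q(0)}_\infty .
\]
By Eq.~\eqref{eq:sup}, the set $\Omega=\{\nm{\nabla V}_\infty\le M\}$ therefore has
$\rho(\Omega^c)\le Cfe^{-cM^2}$. Within unit complex distance of $\Omega$ the forces
are at most $M+1$, so \eqref{eq:local} holds after rescaling by
$\ell=(M+1)^{-1/3}$. Apply Theorem~\ref{thm:local} with accuracy $\varepsilon/2$
and inverse temperature $\beta/\ell^2$. Since $P$ grows only polynomially with $M$,
taking $M$ to be a large multiple of $\sqrt L$ gives
$P\rho(\Omega^c)\le\varepsilon/2$. The number of stages is then at most
$C\beta L^{13+1/3}$.
\end{proof}

For a harmonic crystal in physical units, the reduced $\beta$ in this corollary is
$\beta\hbar\nu$, where $\nu^2$ is the largest absolute row sum of the dynamical
matrix. The cost is thus proportional to the usual measure of quantum behaviour, up
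to logarithms, and the size and the accuracy enter only through $L$.

\section{Conclusions}

Positivity, extensivity and the use of forces alone place no limit on the order of
a path integral for analytic potentials with bounded forces. The fourth order
barrier belongs to factorizations, and the exponential cost found in
Ref.~\cite{cbrm} belongs to re-weighting. Both are avoided by extrapolating the
action and including the necessary reciprocal partition functions in the sampled
density. The number of force evaluations per configuration is then polylogarithmic
in the accuracy, and is independent of the size of the system when the accuracy is
measured by the free energy per degree of freedom.

These results establish what is possible in principle. We have not optimized the
exponents, and the action \eqref{eq:action} is far too large to compete with a
fourth order method at ordinary accuracies. We have not bounded the time needed to
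equilibrate the beads, which can be long even in the classical limit. Nor have we
estimated $\rho(\Omega^c)$ for a particular molecular liquid. The natural next step
is to look for a small sixth order member of the family \eqref{eq:form}, whose
order conditions are now known to have a solution.

\appendix

\section{Estimates that are uniform in the system size}\label{app:uniform}

In this appendix $V$ is regular at unit scale. We prove
Propositions~\ref{prop:expand} and~\ref{prop:recip} by representing tilted Gaussian
distributions through Hamiltonian trajectories \cite{hmc}. The preconditioned
dynamics is that of Ref.~\cite{beskos}, its contraction has been studied for path
integrals in Ref.~\cite{bourabee}, and its integration by collocation follows
Ref.~\cite{lsv}. Recent sampling algorithms achieve a very mild dependence on the
dimension with much less smoothness \cite{picard,openai}. Our requirement is
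different, since we need a fixed map whose error remains extensive after it has
been exponentiated.

\subsection{A Hamiltonian chain}

For arrays we use the norms $\nm X_\infty=\max_{l,i}|X_{li}|$ and
$\nm X_1=n^{-1}\sum_{l,i}|X_{li}|$, so that $\nm X_1\le f\nm X_\infty$. An
inequality written with $\nm\cdot$ holds in both. The symbol $\Delta$ denotes the
change in a quantity between two choices of its arguments. Define
\[
 \Gamma(X)=\tau R\,\nabla W(X),\qquad\text{that is,}\qquad
 \Gamma(X)_l=\frac{\tau^2}n\sum_{l'}R_{ll'}\nabla V(X_{l'}).
\]
On the strip of half-width $1/2$, Cauchy's estimate bounds the absolute row sums of
the Hessian of $V$ by $2$. By symmetry the same holds for the column sums. As
$0\le R_{ll'}\le1/4$, on this strip we have
\begin{equation}\label{eq:basic}
 \nm\Gamma_\infty\le\tau^2/4,\qquad
 \nm{\Delta\Gamma}\le\tfrac12\tau^2\nm{\Delta X},\qquad
 |\Delta W|\le\tau\nm{\Delta X}_1 .
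\end{equation}

Let $\mathcal I$ act on functions of $t\in[0,\pi/2]$. It is either the identity, in
which case we put $\Lambda=1$, or an interpolation operator whose real cardinal
functions have absolute values summing to at most $\Lambda$. Given arrays
$z,\xi,\eta$ and a number $\kappa$, define
\begin{equation}\label{eq:picard}
 \begin{split}
 X^{[0]}(t)&=\xi\cos t+\eta\sin t,\\
 X^{[j+1]}(t)&=X^{[0]}(t)-\kappa\int_0^t\sin(t-t')\,
     \mathcal I\big[\Gamma(z+X^{[j]})\big](t')\,\dd t' .
 \end{split}
\end{equation}
We allow complex data with
\begin{equation}\label{eq:domain}
 |\kappa|\Lambda\tau\le1,\qquad
 \nm{\im z}_\infty,\ \nm{\im\eta}_\infty\le\tfrac1{10},\qquad
 \nm{\im\xi}_\infty\le\tfrac15 .
\end{equation}
By induction $\nm{X^{[j]}-X^{[0]}}_\infty\le\tau/4$, so $z+X^{[j]}$ stays in the
strip where Eq.~\eqref{eq:basic} holds. The iteration contracts by a factor
$\tau/2$ in either norm. At fixed $\kappa$, a second induction gives
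$\nm{\Delta(z+X^{[j]})}\le2(\nm{\Delta z}+\nm{\Delta\xi}+\nm{\Delta\eta})$. Writing
$X^{[j]}(\pi/2)=\eta+\Psi(z,\xi,\eta)$, we conclude that
\begin{equation}\label{eq:psi}
 \nm\Psi_\infty\le\tau/4,\qquad
 \nm{\Delta\Psi}\le\tau\big(\nm{\Delta z}+\nm{\Delta\xi}+\nm{\Delta\eta}\big).
\end{equation}
These bounds hold for every $j$ and in the limit $j\to\infty$. In each case $\Psi$
is holomorphic in all the data in the interior of the domain \eqref{eq:domain}.

Given an initial state $\xi^{(0)}$ and inputs $\eta^{(1)},\dots,\eta^{(K)}$, define a
chain and its output by
\[
 \xi^{(k)}=\eta^{(k)}+\Psi\big(z,\xi^{(k-1)},\eta^{(k)}\big),\qquad
 G=W\big(z+\xi^{(K)}\big).
\]
The states remain in the domain \eqref{eq:domain}. Iterating Eq.~\eqref{eq:psi} and
using Eq.~\eqref{eq:basic}, we find
\begin{gather}
 |\Delta G|\le\tau^{K+1}\nm{\Delta\xi^{(0)}}_1+2\tau\nm{\Delta z}_1
   +2\tau\sum_{k=1}^K\tau^{K-k}\nm{\Delta\eta^{(k)}}_1,\label{eq:lip}\\
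 \big|G-W(z+\eta^{(K)})\big|\le f\tau .\label{eq:size}
\end{gather}

We call the chain \emph{exact} when $\mathcal I$ is the identity and $j=\infty$. For
real data, $X(t)$ then solves $\ddot X=-X-\kappa\Gamma(z+X)$ with initial position
$\xi$ and initial velocity equal to the input. Let $\kappa=\lambda s^2$, with
$0\le\lambda\le1$ and $0<s\le1$. This flow conserves phase space volume and the
energy
\[
 \frac{X\cdot R^{-1}X+\dot X\cdot R^{-1}\dot X}{2s^2\tau}+\lambda W(z+X).
\]
From now on $\eta$ and the $\eta^{(k)}$ are independent copies of the Gaussian array
of Section~\ref{sec:powers}. It follows that the exact chain with inputs
$s\eta^{(k)}$ preserves the probability measure
\begin{equation}\label{eq:mu}
 \mu_{\lambda,s}(\dd\xi)\propto e^{-\lambda W(z+\xi)}\,\mathrm{Prob}(s\eta\in\dd\xi).
\end{equation}

We shall also need a version of Cauchy's estimate in which a sum over coordinates
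replaces the maximum.

\begin{lemma}\label{lem:cauchy}
Let $F$ be holomorphic in the polydisc of radius $1/10$ about a point, with
$|\partial_aF|\le b_a$ there. At that point, for every real vector $Y$ and every
$k\ge1$,
\[
 \frac1{k!}\big|D^kF[Y,\dots,Y]\big|\le\frac1{10k}\sum_ab_a\,(10|Y_a|)^k .
\]
\end{lemma}

\begin{proof}
Let $F_k(Y)=D^kF[Y,\dots,Y]/k!$. Then $\partial_aF_k$ is the Taylor term of degree
$k-1$ of $\partial_aF$, so $|\partial_aF_k(Y)|\le b_a(10\nm Y_\infty)^{k-1}$. Join
$0$ to $Y$ by the path obtained by clipping every entry of $Y$ to $[-t,t]$, for
$t\ge0$. Entry $a$ moves only while $t<|Y_a|$, and so it contributes at most
$\int_0^{|Y_a|}b_a(10t)^{k-1}\dd t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expand}}

All derivatives of $V$ of order one or more are bounded on $\R^f$, so the Gaussian
averages below are smooth in their parameters. We first bound the Taylor remainder
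of $u_n$ at $s=0$, and then identify the coefficients.

\emph{The remainder.} Thermodynamic integration gives
$u_n(s)=s\int_0^1\psi_v(s)\dd v$, where
\[
 \psi_v(s)=\frac{\E\,[We^{-vsW}]}{\E\,e^{-vsW}},\qquad W=W(z(s)+s\eta).
\]
Fix $v$. Let $\psi_{v,K}(s)$ be the mean output of the exact chain of length $K$,
with $\xi^{(0)}=0$, $z=z(s)$, $\kappa=vs^3$ and inputs $s\eta^{(k)}$. A chain
started from $\mu_{vs,s}$ has mean output $\psi_v(s)$, so Eq.~\eqref{eq:lip} shows
that $\psi_{v,K}(s)\to\psi_v(s)$ as $K\to\infty$. At $s=0$ the two are equal.

Write $\kappa=v(\sigma/\delta)^3$, which satisfies $|\kappa|\tau\le1$ for
$|\sigma|\le1$. Regard $G$ as a function of $\sigma$, the entries of $z$ and the
entries of the inputs. It is holomorphic in the polydisc of radius $1/10$ about any
real point with $0\le\sigma\le\delta$. There Eq.~\eqref{eq:size} and Cauchy's
estimate give $|\partial_\sigma G|\le2f\tau$. By Eq.~\eqref{eq:lip} we may take
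$b_a=2\tau/n$ for an entry of $z$, and $b_a=2\tau^{K-k+1}/n$ for an entry of the
$k$th input. Hence $\sum_ab_a\le8f\tau$.

As $s$ varies, the arguments of $G$ move on a straight line. The entries $Y_a$ of
its direction are $\delta$, the numbers $(t_l-\frac12)(y_i-x_i)$, and the Gaussian
variables $\eta^{(k)}_{li}$, which have variance at most $\tau/4$. Since
$(d\tau)^{d/2}\le\delta^d$, they all satisfy $\E|Y_a|^d\le\delta^d$. Apply Taylor's
theorem and Lemma~\ref{lem:cauchy} along this line, and take expectations. We find
that $\psi_{v,K}(s)$ differs from a polynomial of degree less than $d$ by at most
$f\tau(10\delta)^ds^d$ on $[0,1]$.

These polynomials are bounded at each $s$ as $K\to\infty$, so a subsequence of them
converges. The same bound therefore holds for $\psi_v$, and the limit must be its
Taylor polynomial. Integrating over $v$ shows that $u_n$ differs from its Taylor
polynomial of degree $d$ by at most $f\tau(10\delta)^d$.

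\emph{The coefficients.} Expand $\E\,e^{-sW(z(s)+s\eta)}$ in powers of $s$. A term
with $k$ factors of $V$ and $r$ displacements from $(x+y)/2$ has order $j=k+r$, and
has the form
\[
 n^{-k}\sum_{l_1,\dots,l_k=1}^nF(t_{l_1},\dots,t_{l_k})
\]
with $F$ independent of $n$. By Wick's theorem, $F$ is a linear combination of
products of means $t_a-\frac12$ and covariances $\min(t_a,t_b)-t_at_b$. A mean uses
one displacement and a covariance uses two, so $F$ is a polynomial of degree at
most $r$ once the order of its arguments is fixed.

Split the sum according to the order and the coincidences of the indices. A
monomial of degree $r'\le r$ contributes $n^{-k-r'}$ times an iterated power sum
over at most $k$ strictly increasing indices. For all $n\ge1$, that sum is a
polynomial in $n$ of degree at most $k+r'$. The coefficient of $s^j$ is thus a
polynomial in $1/n$ of degree at most $j$. This property is preserved on taking the
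logarithm of a power series with constant term one, which completes the proof.
\qed

\subsection{Proof of Proposition~\ref{prop:recip}}

Let $\mathcal T_k$ be the span of the functions $t^a\cos bt$ and $t^a\sin bt$ with
integers $0\le a,b\le k$. The space $\mathcal T_d$ has dimension
$N=(d+1)(2d+1)\le6d^2$. Choose $N$ nodes in $[0,\pi/2]$ that maximize the absolute
value of its interpolation determinant. By Cramer's rule the cardinal functions are
bounded by one, so interpolation at these nodes has $\Lambda\le N\le1/\tau$.

Consider chains of length $K=p$ with $z=z(s)$, $\kappa=s^3$ and inputs
$s\eta^{(k)}$, where $\eta^{(k)}=\sqrt\tau R^{1/2}\omega^{(k)}$. Let $G(\xi)$ be the
output of the exact chain started at $\xi$. Let $\tilde G$ be the output of the
chain started at $0$ that uses this interpolation and $j=p$ iterations of
Eq.~\eqref{eq:picard}. We define
\[
 S^-_{n,s}=-s\,\tilde G .
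\]
Each iteration needs $nN$ forces. Every evaluation point is some $z(s)_l$ plus a
fixed linear combination of the vectors $\sqrt\tau\,\omega$ and of earlier values of
$\tau^2\nabla V$. Thus $S^-_{n,s}$ has the form \eqref{eq:form}, with
$p^2nN+n\le Cnp^4$ stages.

Each $z(s)_l$ is a convex combination of $x$ and $y$. By Eqs.~\eqref{eq:basic}
and~\eqref{eq:lip}, the derivatives of $S^\pm_{n,s}$ with respect to $x_i$ and $y_i$
are at most $2\tau$, and those with respect to an entry of a Gaussian array are at
most $2\tau/n$. These bounds hold within distance $1/10$ of any real point.
Lemma~\ref{lem:cauchy} with $k=2$ now gives Eq.~\eqref{eq:curv1}, because the
eigenvalues of $R$ are at most $n/4$. It remains to prove Eq.~\eqref{eq:recip}.

\emph{The starting point.} Let $M(\xi)=\E\,e^{sG(\xi)}$ and $\mu=\mu_{s,s}$. The
invariance of $\mu$ and the harmonic mean identity give
\[
 \int M\,\dd\mu=\int e^{sW(z+\xi)}\mu(\dd\xi)=e^{u_n(s)} .
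\]
By Eq.~\eqref{eq:lip}, $|\log M(\xi)-\log M(0)|\le\alpha\nm\xi_1$ with
$\alpha=\tau^{p+1}$. Under $\mu$, the array $\xi$ has the law of $s\eta+\Psi$, and
$\nm\Psi_1\le f$. The coordinates of $\eta$ are independent, so Jensen's inequality
gives
\[
 \int e^{\alpha\nm\xi_1}\dd\mu\le e^{\alpha f}\Big(\max_l\E\,e^{\alpha|\eta_{l1}|}\Big)^f
 \le e^{C\alpha f}.
\]
It follows that $\int e^{-\alpha\nm\xi_1}\dd\mu\ge e^{-C\alpha f}$ as well, and hence
\begin{equation}\label{eq:start}
 |\log M(0)-u_n(s)|\le Cf\tau^{p+1}.
\end{equation}

\emph{Small inputs.} Consider one step with real data, a state $\xi$ with
$\nm\xi_\infty\le2\delta$, and an input of maximum norm at most $\delta$. Multiply
the state, the input and $\kappa$ by a complex number $\zeta$ with
$|\zeta|\le1/(10\delta)$. The data of the exact step remain in the domain
\eqref{eq:domain}. Along the exact trajectory $X$, the function
$\gamma(t)=\Gamma(z+X(t))$ is therefore holomorphic in $\zeta$ and bounded by
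$\tau^2/4$.

The coefficients of $\zeta^k$ in $X$ and in $\gamma$ have entries in
$\mathcal T_k$. This follows by induction, since $X$ vanishes at $\zeta=0$, since
$\mathcal T_j\mathcal T_k\subset\mathcal T_{j+k}$, and since convolution with
$\sin t$ maps $\mathcal T_k$ into $\mathcal T_{k+1}$. Set $\zeta=1$ and sum Cauchy's
estimates over $k>d$, using $10\delta\le1/2$. Each entry of $\gamma$ is then within
$(\tau^2/4)(10\delta)^d$ of $\mathcal T_d$, so
\[
 \nm{\gamma-\mathcal I\gamma}_\infty\le(1+\Lambda)\frac{\tau^2}4(10\delta)^d
 \le\frac\tau2(10\delta)^d .
\]
Let $e_j$ be the maximum distance between $X$ and the $j$th interpolated iterate.
Then $e_0\le\tau$ and $e_{j+1}\le\frac\tau2e_j+\frac\tau2(10\delta)^d$, which gives
$e_p\le2(10\delta)^d$.

Suppose now that $\nm{\eta^{(k)}}_\infty\le\delta$ for every $k$. Both chains started
at $0$ then have all their states bounded by $2\delta$. By Eq.~\eqref{eq:psi} their
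states differ by at most $4(10\delta)^d$, and so
$|\tilde G-G(0)|\le4f\tau(10\delta)^d$.

\emph{Large inputs.} In a large system some entries of the inputs will exceed
$\delta$, and we charge for them one coordinate at a time. With the weights
$c_{kl}=\tau^{p-k}/(2n)$, whose sum is at most one, put
\[
 Y_i=\sum_{k,l}c_{kl}\big|\eta^{(k)}_{li}\big|,\qquad
 T_i=\sum_{k,l}c_{kl}\big(|\eta^{(k)}_{li}|-\delta\big)_+\le Y_i .
\]
Clipping the $\eta^{(k)}$ at $\pm\delta$ and applying Eq.~\eqref{eq:lip} to both
chains gives, for all inputs,
\begin{equation}\label{eq:clip}
 |\tilde G-G(0)|\le4f\tau(10\delta)^d+8\tau\sum_{i=1}^fT_i .
\end{equation}
Let $\mathbb Q$ be the law of the $\eta^{(k)}$ tilted by $e^{sG(0)}$, so that
$\E\,e^{s\tilde G}=M(0)\,\E_{\mathbb Q}\,e^{s(\tilde G-G(0))}$. Setting all entries
of coordinate $i$ to zero changes $sG(0)$ by at most $4\tau Y_i$. Given the other
coordinates, the $\mathbb Q$-law of coordinate $i$ therefore has density at most
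$e^{4\tau Y_i}/\E\,e^{-4\tau Y_i}\le Ce^{4\tau Y_i}$ relative to its Gaussian law.
Hence
\[
 \E_{\mathbb Q}\big[e^{8\tau T_i}\,\big|\,\text{other coordinates}\big]
 \le1+C\tau\,\E\big[T_ie^{12\tau Y_i}\big]\le1+C\tau e^{-\delta^2/\tau}.
\]
The last step uses the Cauchy--Schwarz inequality, together with the bounds
$\E T_i^2\le Ce^{-2\delta^2/\tau}$ and $\E\,e^{24\tau Y_i}\le C$, which follow from
Jensen's inequality and Gaussian tails. Removing one factor at a time, we obtain
$\E_{\mathbb Q}\prod_ie^{8\tau T_i}\le\exp(Cf\tau e^{-\delta^2/\tau})$.
Eq.~\eqref{eq:clip}, with Jensen's inequality for the lower bound, now yields
\[
 \big|\log\E\,e^{s\tilde G}-\log M(0)\big|
 \le4f\tau(10^4\tau)^p+Cf\tau e^{-1/\sqrt\tau}.
\]
Since $e^{-1/\sqrt\tau}\le(2p)!\,\tau^p\le(4p^2\tau)^p$, this and
Eq.~\eqref{eq:start} prove Eq.~\eqref{eq:recip}. \qed

\section{Fluctuations of the exact paths}\label{app:dom}

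Here we prove Lemma~\ref{lem:dom}. Suppose first that $V$ is finite. Discretize
$\int V\dd t$ on an even number $N$ of slices of length $\vartheta=\beta/N$, chosen
so that $k$ takes a constant value $k_j$ on slice $j$. The discretized partition
function is $Z_N=\mathrm{Tr}\,\mathsf T^N$, where
$\mathsf T=e^{\vartheta\nabla^2/4}e^{-\vartheta V}e^{\vartheta\nabla^2/4}$ is a
positive operator. Jensen's inequality bounds the discretized weight by
$N^{-1}\sum_je^{-\beta V(q(j\vartheta))}$. These majorants converge on every
continuous path, and they and their limit all have the same finite integral under
the loop measure. Thus $Z_N$ is finite, and $Z_N\to Z$ by generalized dominated
convergence.

Completing the square gives
$e^{k_j\cdot u}g_\vartheta(u)=e^{\vartheta|k_j|^2/2}g_\vartheta(u-\vartheta k_j)$. The
discretized, unnormalized average of $\exp\int k\cdot\dd q$ is therefore
\[
 \exp\Big(\frac12\int|k|^2\dd t\Big)\;\mathrm{Tr}\prod_{j=1}^N(\mathsf T\mathsf U_j),
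\]
where the $\mathsf U_j$ are unitary translations. By H\"older's inequality for
Schatten norms, the trace is at most $Z_N$. Fatou's lemma then gives
Eq.~\eqref{eq:dom}. If $V$ takes the value $+\infty$, apply this to
$\min(V,r+|q|^2)$ and let $r\to\infty$, using dominated convergence.

Eq.~\eqref{eq:dom} implies that the increment of one coordinate over a dyadic
subinterval of $[0,t]$ of length $2^{-j}t$ exceeds $2^{-j/4}a/7$ in modulus with
probability at most $2\exp(-2^{j/2}a^2/(98t))$. If none of these events occurs, for
any $j\ge0$, then by continuity the coordinate stays within $a$ of its initial
value, because $\sum_j2^{-j/4}<7$. Summing over the $2^j$ intervals at each level
and over the $f$ coordinates gives Eq.~\eqref{eq:sup} when $a^2\ge t$. For smaller
$a$ it holds on increasing $C$. \qed

\end{document}
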